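\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\az}[1]{\|#1\|_{\mathcal{A},0}}
\newcommand{\Le}{\ln\tfrac{1}{\epsilon}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Determining the Limit of the Log-Det Sparse Metric\\ via Confluent Atomic Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-det sparse metric of Yang and Xie underlies reweighted atomic-norm minimization. Their main theorem states that, as the regularization vanishes, the metric counts the number $K$ of sinusoids in an $N$-sample data matrix. In this paper, that theorem is corrected, sharpened and extended. We prove it, with an explicit second-order term, for data of rank $\ell$ with $2K\le N+\ell$, and we give counterexamples for every larger $K<N$. The true limit is shown to be a rational number for all data. We compute it, together with the orders of the eigenvalues of the optimizer, for frequencies of arbitrary multiplicities under a sharp condition on $N$. A simple frequency counts $1$, a double frequency counts $5/2$, and a frequency of multiplicity $m\ge3$ counts $2m-1-1/(m-1)$. The same numbers give the sharp separation-free bound on the metric at every level of regularization.
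\end{abstract}

\section{Introduction}

Estimating a few frequencies from samples of their superposition is a basic task in spectral analysis and array processing. Cand\`es and Fernandez-Granda \cite{CF} showed that a convex program solves it exactly on the continuum if the frequencies are well separated, and Tang \emph{et al.} \cite{Tang} and Yang and Xie \cite{YXmmv} treated compressive samples and multiple measurement vectors. To resolve closer frequencies, Yang and Xie \cite{YXconf,YX} applied the log-det heuristic \cite{Fazel} to the Toeplitz formulation of the atomic $\ell_0$ norm. They obtained a sparse metric $\cM^\eps$ and an algorithm for minimizing it, reweighted atomic-norm minimization (RAM). Its justification is their Theorem~2, according to which $\cM^\eps$ behaves like the atomic $\ell_0$ norm as $\eps\to0$. Other nonconvex penalties were later studied in \cite{Wu}. For general affine rank minimization, Kr\"amer \cite{Kr} proved that \emph{convergent} sequences of log-det minimizers have limits of minimum rank, and discussed minimizers that diverge. Divergence is a real concern in super-resolution, since colliding sinusoids with growing amplitudes approximate polynomially modulated sinusoids (see, e.g., \cite{CKPS}). This is the gap between rank and border rank known for binary forms and tensors \cite{CS,dSL}. We know of no earlier evaluation of $\cM^\eps$ in this regime.

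In this paper, we determine what $\cM^\eps$ counts. We first observe that the limit theorem of \cite{YXconf,YX} is false as stated, already for four samples. We replace it by an expansion valid for all data, and we compute its leading coefficient for frequencies of arbitrary multiplicities. As a consequence, we obtain the exact range of sparsity levels in which the original statement holds, and a stronger conclusion in that range. We then remove the dependence on the signal by finding the largest value of the metric over all $K$-sparse signals, up to an additive term that depends only on $N$. Finally, we show that an additional trace term makes the atomic $\ell_0$ norm the limit for all data. The proofs are given in the appendices.

\section{Preliminary Results}

\subsection{Problem Formulation}

Let $a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T$ for $f\in[0,1)$, and let $Y\in\bC^{N\times L}$ be nonzero. The atomic $\ell_0$ norm $\az{Y}$ is the least $K$ for which $Y=\sum_{k=1}^Ka(f_k)s_k$ with $s_k\in\bC^{1\times L}$. Denote by $\cT_n$ the cone of positive semidefinite (PSD) Toeplitz matrices of order $n$. By the Vandermonde decomposition lemma \cite{SM}, a matrix of rank $q$ in $\cT_N$ equals $\sum_{k=1}^qp_ka(f_k)a(f_k)^H$ with distinct $f_k$ and $p_k>0$. The metric of \cite{YXconf,YX} is
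\begin{equation}\label{eq:M}
\cM^\eps(Y)=\min_{T\in\cT_N}\ \ln\det(T+\eps I)+\tr(Y^HT^{-1}Y).
\end{equation}
For singular $T$, the last term is computed with the pseudoinverse if the columns of $Y$ lie in the range of $T$, and is $+\infty$ otherwise. It is lower semicontinuous in $T$, so the minimum is attained. We write $T_\eps$ for any optimizer, list eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, and put
\[
F_\eps(Y)=\cM^\eps(Y)-N\ln\eps .
\]
The notation $u\lesssim v$ means that $u$ is at most a constant times $v$, and $u\asymp v$ means $u\lesssim v\lesssim u$.

Colliding frequencies lead to derivatives of $a(f)$. A \emph{confluent decomposition} of $Y$ is a representation
\begin{equation}\label{eq:conf}
Y=\sum_{k=1}^J\sum_{j=0}^{m_k-1}a^{(j)}(f_k)s_{kj},\qquad f_k\text{ distinct},\quad s_{k,m_k-1}\ne0 .
\end{equation}
We call $m_k$ the multiplicity of $f_k$ and $r=\sum_km_k$ the order. The least possible order is denoted by $r(Y)$. Clearly $r(Y)\le\az{Y}\le N$.

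\subsection{The Existing Limit Theorem}

Let $K=\az{Y}\le N-1$ and $\eps\to0$. Theorem~2 of \cite{YXconf,YX} makes three assertions:
\begin{enumerate}
\item[(i)] $\cM^\eps(Y)\sim(K-N)\Le$;
\item[(ii)] the $N-K$ smallest eigenvalues of $T_\eps$ are $O(\eps)$;
\item[(iii)] each cluster point of $T_\eps$ equals $\sum_k\|s_k\|_2^2a(f_k)a(f_k)^H$ for some decomposition of $Y$ into $K$ sinusoids.
\end{enumerate}
For $K=N$, the metric is asserted to remain bounded.

Consider $y=[0,1,2,3]^T$. The only monic second-order recurrence satisfied by $y$ has characteristic polynomial $(z-1)^2$, so $\az{y}\ge3$. Let $\delta=\eps^{1/4}$ and
\[
T=\big[\delta^{-2}\cos((j-k)\delta)\big]_{j,k=0}^3+\eps I .
\]
Since $y_j=\delta^{-1}\sin(j\delta)+O(\sqrt\eps)$, we have $y^HT^{-1}y=O(1)$. The eigenvalues of $T$ have orders $\eps^{-1/2},1,\eps,\eps$. Hence $\cM^\eps(y)\le-\frac32\Le+O(1)$, contradicting the theorem. The proof in \cite[Appendix~B]{YX} bounds the product of the $K$ largest eigenvalues of $T_\eps+\eps I$ away from zero, and this bound can fail.

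\section{Evaluating the Sparse Metric via Confluent Decompositions}

We attach to each multiplicity a set of exponents
\[
\cE(1)=\{0\},\qquad\cE(2)=\{-\tfrac12,0\},\qquad
\cE(m)=\Big\{\tfrac{j}{m-1}:\ j=-(m-1),\dots,m-3\Big\}\quad(m\ge3),
\]
and a cost $c(m)=\sum_{\alpha\in\cE(m)}(1-\alpha)$. Explicitly,
\begin{equation}\label{eq:c}
c(1)=1,\qquad c(2)=\frac52,\qquad c(m)=2m-1-\frac1{m-1}\quad(m\ge3).
\end{equation}
We have the following results, of which Theorem~\ref{thm:exact} is the main one.

\begin{thm}\label{thm:limit}
For every $Y\ne0$ there are a rational number $\kappa(Y)$ and a real number $\beta(Y)$ such that
\[
\cM^\eps(Y)=(\kappa(Y)-N)\Le+\beta(Y)+o(1)\qquad(\eps\to0).
\]
Moreover, $r(Y)\le\kappa(Y)\le\min\{\az{Y},\,c(r(Y))\}$.
\end{thm}

\begin{thm}\label{thm:exact}
Let $Y$ have rank $\ell$ and a decomposition \eqref{eq:conf} of order $r\le N$. Put $C=\sum_kc(m_k)$ and $N'=N-r+\ell$.
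\begin{enumerate}
\item We have $\min\{N',C\}\le\kappa(Y)\le C$. In particular, if $C\le N'$, then
\[
\kappa(Y)=\sum_{k=1}^Jc(m_k).
\]
\item Suppose $C<N'$, and let $\alpha_1\le\dots\le\alpha_d$ list the elements of $\cE(m_1),\dots,\cE(m_J)$ with repetition. As $\eps\to0$, we have $\lambda_j(T_\eps)\asymp\eps^{\alpha_j}$ for $j\le d$ and $\lambda_j(T_\eps)=O(\eps)$ for $j>d$.
\item The condition $C\le N'$ is sharp. For all frequencies and multiplicities with $r\le N$ and every $1\le\ell\le\min\{r,L\}$, some $Y$ of the form \eqref{eq:conf} has rank $\ell$, $\az{Y}\le N'$ and $\kappa(Y)=\min\{N',C\}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:range}
\begin{enumerate}
\item Let $K=\az{Y}$ and $2K\le N+\rank Y$. Then $\kappa(Y)=K$ and
\begin{equation}\label{eq:beta}
\beta(Y)=K+\min\ \ln\Big(\det(A^HA)\prod_{k=1}^K\|s_k\|_2^2\Big),
\end{equation}
where the minimum is over all decompositions $Y=\sum_{k=1}^Ka(f_k)s_k$ and $A=[a(f_1),\dots,a(f_K)]$. The optimizers stay bounded as $\eps\to0$, assertions (ii) and (iii) hold, and the decompositions in (iii) attain the minimum in \eqref{eq:beta}.
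\item Let $1\le\ell\le\min\{K,L\}$, $K\le N-1$ and $2K>N+\ell$. There is a $Y$ of rank $\ell$ with $\az{Y}=K$ for which
\[
\kappa(Y)=N+\ell-K+\tfrac12<K\qquad\text{and}\qquad\lambda_1(T_\eps)\asymp\eps^{-1/2}.
\]
\end{enumerate}
\end{thm}

Theorem~\ref{thm:exact} extends (i) and (ii) to multiple frequencies. It shows that the optimizer spends $2m-3$ eigenvalues above the level $\eps$ on a frequency of multiplicity $m\ge3$, and that $m-1$ of them diverge. Theorem~\ref{thm:range} locates the boundary of validity of (i). The valid range contains the range $2K<N+\ell$ in which the sparsest decomposition is known to be unique \cite{YXmmv}. Beyond it the discrepancy is unbounded: for $\ell=1$ and $K=N-1\ge3$ we get $\kappa(Y)=5/2$. The selection rule in \eqref{eq:beta} is the counterpart of the minimal product of singular values found in \cite{Kr}.

So far $Y$ has been fixed before $\eps$ tends to zero. In super-resolution, however, the frequencies can be arbitrarily close at a given $\eps$. The next theorem covers this situation.

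\begin{thm}\label{thm:unif}
There is a constant $b_N$, depending only on $N$, with the following property. For all $K\le N$, all $0<\eps\le1$ and all $Y$ with $\|Y\|_{\rm F}\le1$ and $\az{Y}\le K$,
\[
F_\eps(Y)\le c(K)\Le+b_N .
\]
If $N\ge3K-2$, then for every $0<\eps\le1$ some such $Y$ satisfies $F_\eps(Y)\ge c(K)\Le-b_N$.
\end{thm}

The numbers \eqref{eq:c} therefore also govern ordinary sparse signals. The metric can charge $K$ close sinusoids almost twice as much as $K$ separated ones, and no arrangement of frequencies and amplitudes is charged more than a single tight cluster, up to the additive constant.

\section{Recovering the Atomic $\ell_0$ Norm via a Trace Term}

Penalizing size is a standard remedy for diverging low-rank approximations. For a fixed $\gamma>0$, let $\cM^\eps_\gamma(Y)$ be defined by \eqref{eq:M} with $\gamma\tr T$ added to the objective. In RAM, this only changes the weight matrix $(T+\eps I)^{-1}$ of each iteration to $(T+\eps I)^{-1}+\gamma I$.

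\begin{thm}\label{thm:trace}
Let $Y\ne0$ be arbitrary, $K=\az{Y}$ and $\eps\to0$. Then $\cM^\eps_\gamma(Y)=(K-N)\Le+O(1)$. The optimizers stay bounded and their $N-K$ smallest eigenvalues are $O(\eps)$. Each cluster point equals $\sum_{k=1}^Kp_ka(f_k)a(f_k)^H$, where $Y=\sum_{k=1}^Ka(f_k)s_k$ and $p_k>0$ solves $p_k+\gamma Np_k^2=\|s_k\|_2^2$.
\end{thm}

\section{Conclusion}

In this paper, we evaluated the log-det sparse metric at small regularization. It counts a frequency of multiplicity $m$ with the weight $c(m)$. This gave the sharp range of the limit theorem of Yang and Xie and a sharp separation-free bound. For data with no decomposition satisfying $C\le N'$, we have in general only bounded $\kappa(Y)$. All results concern the global minimum in \eqref{eq:M}, and no claim is made about the iterates of RAM.

\appendix

\section{Polynomial Formulation}

All degrees and matrix orders below are at most $2N$, and $0<\eps\le1$. In Lemmas~\ref{lem:red}--\ref{lem:local}, implied constants depend only on $N$ and on the constants in the hypotheses. Lists of eigenvalues are padded with zeros.

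Let $\Pi_n$ be the space of polynomials of degree less than $n$. For $P\in\Pi_n$ with coefficient vector $p$, put $\|P\|=\|p\|_2$, and put $R[P]=p^TR\bar p$ for a Hermitian matrix $R$ of order $n$. A positive measure $\mu$ defines the form $\int|P|^2d\mu$ on $\Pi_n$. Its matrix is a Toeplitz matrix $T_n(\mu)$ if $\mu$ lives on the unit circle, and a Hankel matrix $H_n(\mu)$ if $\mu$ lives on the real line. For a monic polynomial $g$, put $|P|_g=\|P\bmod g\|$. We say that $R$ \emph{controls} $g$ if
\[
|P|_g^2\lesssim R[P]\qquad\text{for all }P\in\Pi_n .
\]
We use five standard facts.

\begin{enumerate}
\item[(S1)] For monic polynomials with bounded zeros, division with remainder is uniformly bounded. So $|P|_g$ is comparable to the distance from $P$ to the multiples of $g$ in $\Pi_n$. By Newton's formula it is also comparable to $\sum_{j\le\deg g}|\partial_jP|$, where $\partial_jP$ is the divided difference at the first $j$ zeros of $g$. If the zero sets of $g_1,g_2$ are at distance $\gtrsim1$, then $g_2$ has a bounded inverse modulo $g_1$, and $|P|_{g_1g_2}\asymp|P|_{g_1}+|P|_{g_2}$.

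\item[(S2)] For PSD matrices, $\det(I+R_1+R_2)\le\det(I+R_1)\det(I+R_2)$.

\item[(S3)] Let $\nu$ have infinite support in $[-2,2]$, let $P_j$ be its monic orthogonal polynomials, and let $h_j=\int P_j^2d\nu$. Then $h_j$ is the minimum of $\int|P|^2d\nu$ over monic $P$ of degree $j$, and $D_n:=\det H_n(\nu)=h_0\cdots h_{n-1}$ \cite{Sz}. The zeros of $P_j$ are bounded, so $h_{j+1}\lesssim h_j$ and $\lambda_{j+1}(H_n(\nu))\asymp h_j$ for $j<n$.

\item[(S4)] For $|z_0|=1$, the Cayley substitution $P\mapsto(1-ix)^{n-1}P\big(z_0\frac{1+ix}{1-ix}\big)$ is an automorphism of $\Pi_n$, bounded together with its inverse. It identifies PSD Toeplitz forms with PSD real Hankel forms \cite{Io}. It moves zeros and atoms from $z_0e^{i\omega}$ to $\tan(\omega/2)$. By (S1), it preserves control when the moved zeros are bounded.

\item[(S5)] If $\mu$ has $q$ atoms, its \emph{node polynomial} $\Phi$ is the monic polynomial of degree $q$ vanishing on them. Since $T_n(\mu)[P]=T_q(\mu)[P\bmod\Phi]$, we have $\lambda_j(T_n(\mu))\lesssim\lambda_j(T_q(\mu))$ for all $n$, with $\asymp$ if $n\ge q$.
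\end{enumerate}

\begin{lem}\label{lem:red}
Let $G_\eps(Y)=\min\{\det(I+T/\eps):T\in\cT_N,\ T\succeq YY^H\}$. Then $NT_\eps\succeq YY^H$ and
$-N\ln N\le F_\eps(Y)-\ln G_\eps(Y)\le N$.
\end{lem}

\begin{proof}
If $T\succeq YY^H$, then $\tr(Y^HT^{-1}Y)\le N$, which gives the upper bound. Differentiating the objective along $tT_\eps$ at $t=1$ gives $\tr(Y^HT_\eps^{-1}Y)=\tr(T_\eps(T_\eps+\eps I)^{-1})\le N$. Hence $NT_\eps\succeq YY^H$ and $G_\eps(Y)\le N^N\det(I+T_\eps/\eps)\le N^Ne^{F_\eps(Y)}$.
\end{proof}

Every $T\in\cT_n$ has a Pisarenko decomposition $T=\eta I+T_n(\mu)$, where $\eta=\lambda_{\min}(T)$ and $\mu$ has fewer than $n$ atoms \cite{SM}. It allows us to change the order of a controlling matrix and to discard distant atoms.

\begin{lem}\label{lem:ext}
Let $T=\eta I+T_n(\mu)$ be such a decomposition, and let $T$ control a polynomial $g$ with zeros on the unit circle. Let $g_1$ be a monic divisor of $g$. Split the atoms as $\mu=\mu_1+\mu_2$, where those of $\mu_2$ are at distance $\gtrsim1$ from the zeros of $g_1$. Then $\eta I+T_{n'}(\mu_1)$ controls $g_1$ for every $n'$.
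\end{lem}

\begin{proof}
Let $\Phi_1,\Phi_2$ be the node polynomials of $\mu_1,\mu_2$. Since $\Phi_1\Phi_2\in\Pi_n$, (S1) gives
\[
|\Phi_1|_{g_1}^2\lesssim|\Phi_1\Phi_2|_g^2\lesssim T[\Phi_1\Phi_2]\lesssim\eta .
\]
Write $P\in\Pi_{n'}$ as $Q\Phi_1+B$ with $\deg B<\deg\Phi_1$. Then $|Q\Phi_1|_{g_1}^2\lesssim\eta\|P\|^2$. Also $B=P$ on the atoms of $\mu_1$, so
$|B|_{g_1}^2\lesssim T[B\Phi_2]\lesssim\eta\|P\|^2+\int|P|^2d\mu_1$.
\end{proof}

For $m\ge2$ we set
\begin{equation}\label{eq:sigma}
\sigma=\max\{2,m-1\},\qquad q=m+\sigma-2 .
\end{equation}
Then $c(m)=2m-1-1/\sigma$ and $\cE(m)=\{(j-m+1)/\sigma:0\le j<q\}$.

\section{A Separation-Free Upper Bound}

We first reach the exponent $2m-1$, using a comparison with a weight of Bernstein--Szeg\H{o} type \cite{Sz}. We then lower it to $c(m)$.

\begin{lem}\label{lem:coarse}
Let $g$ be monic with zeros $x_1,\dots,x_m\in[0,1]$. There are measures $\nu_t$ on $[-1,2]$, $0<t\le1$, with moments continuous in $t$, such that $\int g^2d\nu_t\to0$ as $t\to0$ and, for every $n$, the matrix $H_n(\nu_t)$ controls $g$ and satisfies $\det(I+H_n(\nu_t)/t^2)\lesssim t^{-2(2m-1)}$.
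\end{lem}

\begin{proof}
Define $\delta_k>0$ by $\prod_l(|x_k-x_l|+\delta_k)=t$. The product is increasing in $\delta_k$. Hence $\delta_k$ is continuous in $t$, $\delta_k\le t^{1/m}$, and $\delta_l\le\delta_k+|x_k-x_l|$. Let $U_k$ be the open disk with center $x_k$ and radius $\delta_k$, let $I_k=U_k\cap\mathbb R$, and set
\[
d\nu_t=t^{-2}\sum_k\delta_k\mathbf 1_{I_k}\,dx .
\]
On each $U_k$ we have $|g|\le t$, so $\int g^2d\nu_t\le2\sum_k\delta_k^2\to0$.

Let $z$ lie outside all the disks, and let $x_k$ be the zero nearest to $z$. Then $|z-x_l|\ge\max\{\delta_k,|x_k-x_l|/2\}$ for all $l$, so $|g(z)|\ge3^{-m}t$. Apply Hermite's formula
\[
(P\bmod g)(w)=\frac1{2\pi i}\oint\frac{P(z)}{g(z)}\,\frac{g(z)-g(w)}{z-w}\,dz
\]
on the boundary of $\bigcup_kU_k$. It gives $|P|_g\lesssim t^{-1}\sum_k\delta_k\sup_{U_k}|P|$. By rescaling and equivalence of norms, $\sup_{U_k}|P|^2\lesssim\delta_k^{-1}\int_{I_k}|P|^2dx$. This proves control. In particular, $h_j\gtrsim1$ for $j<m$.

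Let $\zeta_l=x_l-i\delta_l$ and $W(x)=\prod_l(x-\zeta_l)$. On each $I_k$ we have $|W|\le2^mt$, so $d\nu_t\lesssim t^{1/m}|W|^{-2}dx$. The Gram determinant of $1,\dots,x^{m-1}$ for $|W|^{-2}dx$ on $\mathbb R$ is $(2\pi)^m/\prod_{k,l}|\bar\zeta_l-\zeta_k|$. For distinct $\zeta_k$ this follows from Cauchy's determinant, because the basis $W/(x-\zeta_k)$ has Gram entries $2\pi i/(\bar\zeta_l-\zeta_k)$. The general case follows by continuity. Since $\prod_l|\bar\zeta_l-\zeta_k|\gtrsim t$ for each $k$, we obtain $D_m\lesssim t^{1-m}$.

Finally, multiplication by $g$ shows that $h_{j+m}\le t^2h_j$. As $h_j\lesssim h_0\lesssim t^{-2}$, we get $h_j\lesssim t^2$ for $j\ge2m$. By (S3),
\[
\det(I+H_n(\nu_t)/t^2)\lesssim\prod_{j<m}(1+h_j/t^2)(1+h_j)\lesssim t^{-2m}D_m^2\lesssim t^{-2(2m-1)}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:upper}
Let $g$ be monic of degree $m\le N$ with all zeros on the unit circle. For every $0<\eps\le1$, some $T\in\cT_N$ controls $g$ and satisfies $\det(I+T/\eps)\lesssim\eps^{-c(m)}$.
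\end{lem}

\begin{proof}
Apply (S4) with $-z_0$ in the middle of the largest gap between the zeros, then translate and dilate by a fixed factor. We may thus assume that the zeros are $0=x_1\le\dots\le x_m=\Delta\le1$. It suffices to find a PSD Hankel matrix $H$, of any order, such that
\begin{equation}\label{eq:goal}
H\text{ controls }g,\qquad\lambda_{\min}(H)\lesssim\eps,\qquad\det(I+H/\eps)\lesssim\eps^{-c(m)} .
\end{equation}
Indeed, let $\eta I+T_n(\mu)$ be the Pisarenko decomposition of the corresponding Toeplitz matrix. Then $T=\eta I+T_N(\mu)$ works, by Lemma~\ref{lem:ext} with $\mu_2=0$ and by (S5).

For $m=1$, take $H=H_2(\mu)$ with $\mu$ the unit mass at $0$. Let $m\ge2$ and $\delta=\eps^{1/(2\sigma)}$. Fix a monic polynomial $\Phi_0$ of degree $q\ge m$ with simple real zeros, translated so that $0$ is a zero of $\Phi_0^{(m-1)}$. This zero is simple. Fix $c_0>0$ such that it is the only zero of $\Phi_0^{(m-1)}$ in $[-3c_0,3c_0]$.

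\emph{Case 1: $\Delta\le c_0\delta$.} Let $\Phi(x)=\delta^q\Phi_0(x/\delta+\tau)$. By the mean value theorem for divided differences, $\partial_m\Phi$ has opposite signs at $\tau=\pm2c_0$. Choose $\tau$ in between with $\partial_m\Phi=0$. For $j<m$ we have $|\partial_j\Phi|\lesssim\delta^{q-j+1}\le\delta^\sigma$, so $|\Phi|_g^2\lesssim\eps$.

Let $\mu$ put mass $\delta^{-2(m-1)}$ at each zero of $\Phi$. Write $P\in\Pi_{q+1}$ as $P=u\Phi+B$, with $u\in\bC$ and $B=\sum_{j<q}B_jx^j$. Rescaling by $\delta$ gives
\[
\int|P|^2d\mu\asymp\sum_{j<q}\delta^{2(j-m+1)}|B_j|^2\gtrsim|B|_g^2 .
\]
So $H_{q+1}(\mu)$ is singular, and its nonzero eigenvalues have orders $\eps^\alpha$, $\alpha\in\cE(m)$. Hence $H=H_{q+1}(\mu+\eps\mathbf 1_{[0,1]}dx)$ satisfies \eqref{eq:goal}.

\emph{Case 2: $\Delta>c_0\delta$ and $m=2$.} Let $\mu$ put mass $\Delta^{-2}$ at $0$ and at $\Delta$. Then $H_3(\mu)[P]\asymp\Delta^{-2}|\partial_1P|^2+|\partial_2P|^2$. Since $\Delta^{-2}\lesssim\eps^{-1/2}$, the matrix $H_3(\mu)$ satisfies \eqref{eq:goal}.

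\emph{Case 3: $\Delta>c_0\delta$ and $m\ge3$.} Here $\Delta^{2(m-1)}\gtrsim\eps$. Put $n=2m-2$. The points $x_k/\Delta$ split into two nonempty groups at distance at least $1/(m-1)$. Let $\nu_t$ be the sum of $t^2\mathbf 1_{[0,1]}dx$ and the two measures that Lemma~\ref{lem:coarse} gives for these groups. By (S1), $H_n(\nu_t)$ controls $\tilde g=\prod_k(x-x_k/\Delta)$. By (S2),
\[
\det H_n(\nu_t)\le t^{2n}\det(I+H_n(\nu_t)/t^2)\lesssim t^{2n}t^{-2(2m-2)}=1 .
\]
Define the Hankel matrix $S_t$ of order $n$ by $S_t[P]=\Delta^{-2(m-1)}\int|P(\Delta x)|^2d\nu_t(x)$. Then
\begin{equation}\label{eq:St}
|\partial_jP|^2\lesssim\Delta^{2(m-j)}S_t[P]\quad(j\le m),\qquad
\det S_t\lesssim\Delta^{-2(m-1)},\qquad
\lambda_{\min}(S_1)\gtrsim\Delta^{2(m-2)} .
\end{equation}
Also $\lambda_{\min}(S_t)\to0$ as $t\to0$, because $\tilde g\in\Pi_n$ and $\int\tilde g^2d\nu_t\to0$.

Let $v=v(\phi)=[\cos^{n-1-j}\phi\,\sin^j\phi]_{j=0}^{n-1}$. The matrix
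\[
S_{t,\phi}=S_t-(1-\Delta^2)\frac{vv^T}{v^TS_t^{-1}v}
\]
is Hankel, with $\Delta^2S_t\preceq S_{t,\phi}\preceq S_t$ and $\det S_{t,\phi}=\Delta^2\det S_t$. By \eqref{eq:St}, $|\partial_jP|^2\lesssim S_{t,\phi}[P]$ for $j<m$. Define the real vector $b$ by $\partial_mP=b^Tp$, and let $u(t,\phi)=v^TS_t^{-1}b$. If $u=0$, then $S_{t,\phi}^{-1}b=S_t^{-1}b$, so $b^TS_{t,\phi}^{-1}b\lesssim1$ and $S_{t,\phi}$ controls $g$.

Since $\lambda_{\min}(S_{1,\phi})\gtrsim\Delta^{2(m-1)}\gtrsim\eps$, there is a constant $c_1>0$ such that $w(t,\phi)=\lambda_{\min}(S_{t,\phi})-c_1\eps$ is positive for $t=1$ and all $\phi$. For a small $t_0$, it is negative for $t=t_0$ and all $\phi$. We claim that $u$ and $w$ have a common zero in $[t_0,1]\times[0,\pi]$.

Otherwise $w+iu$ has a continuous argument $\psi$ there, with $|\psi(1,\phi)|<\pi/2$. Since $n-1$ is odd, $u(t,\pi)=-u(t,0)$, while $w(t,\pi)=w(t,0)$. So $\psi(t,0)+\psi(t,\pi)$ is a multiple of $2\pi$ and is therefore constant in $t$. At $t=1$ it equals $0$. At $t=t_0$, both terms are within $\pi/2$ of the same odd multiple of $\pi$, a contradiction.

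At a common zero, $H=S_{t,\phi}$ controls $g$ and has $\lambda_{\min}(H)=c_1\eps$. Therefore
\[
\det(I+H/\eps)\lesssim\eps^{-n}\det H\lesssim\eps^{-(2m-2)}\Delta^{-2(m-2)}\lesssim\eps^{-(2m-2)-\frac{m-2}{m-1}}=\eps^{-c(m)} .\qedhere
\]
\end{proof}

\section{The Matching Lower Bound}

The constructions above gain from the cancellation of one coefficient. Two consecutive coefficients of a real-rooted polynomial cannot both cancel, by the following quantitative form of de Gua's classical rule. We write $e_j$ for the elementary symmetric functions.

\begin{lem}\label{lem:gap}
Let $\xi_1,\dots,\xi_d$ be real and $0\le j<d$. Suppose that at least $j$ of them satisfy $|\xi_k|\ge1$ and at most $j+1$ satisfy $|\xi_k|>1$. Then $|e_j(\xi)|+|e_{j+1}(\xi)|\gtrsim\prod_k\max\{1,|\xi_k|\}$.
\end{lem}

\begin{proof}
Consider the polynomials $\prod_{k=1}^d(u_k+v_kx)$ with real $u_k,v_k$ and $\max\{|u_k|,|v_k|\}=1$, where $|v_k|=1$ for at least $j$ indices and $|u_k|=1$ for at least $d-j-1$ indices. They form a compact family containing $\prod_k(1+\xi_kx)/\max\{1,|\xi_k|\}$. Each member is real-rooted, has degree at least $j$, and vanishes at $0$ to order at most $j+1$.

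If its coefficients of $x^j$ and $x^{j+1}$ were both zero, its $j$th derivative would have a multiple zero at $0$. By Rolle's theorem, a multiple zero of the derivative of a real-rooted polynomial is a zero of the polynomial itself. So the member would vanish at $0$ to order at least $j+2$, which is impossible. Compactness finishes the proof.
\end{proof}

\begin{lem}\label{lem:local}
Let $n=2m-1$, let $\nu$ have infinite support in $[-1,1]$, and suppose that $H=H_n(\nu)$ controls $x^m$. Then $\det(I+H/\eta)\gtrsim\eta^{-c(m)}$ for every $\eta>0$. If also $\det(I+H/\eta)\lesssim\eta^{-c(m)}$, then $\lambda_j(H)\gtrsim\eta^{\alpha_j}$ for each $j\le|\cE(m)|$, where $\alpha_j$ is the $j$th smallest element of $\cE(m)$.
\end{lem}

\begin{proof}
For $m=1$, both claims follow from $h_0\gtrsim1$. For $m\ge2$ we shall prove
\begin{equation}\label{eq:key}
h_{n-1}\lesssim D_n^\sigma .
\end{equation}
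This gives the first claim, since a geometric mean with weights $1-1/\sigma$ and $1/\sigma$ yields
\[
\det(I+H/\eta)\ge\max\Big\{\frac{D_n}{\eta^n},\frac{D_{n-1}}{\eta^{n-1}}\Big\}\ge D_nh_{n-1}^{-1/\sigma}\,\eta^{-c(m)} .
\]
Under the additional hypothesis, both terms of the maximum must then have order $\eta^{-c(m)}$, so that
\begin{equation}\label{eq:tight}
h_{n-1}\asymp D_n^\sigma\asymp\eta .
\end{equation}

\emph{The case $m=2$.} Control gives $h_1\gtrsim1$ and shows that the two lower coefficients of $P_2$ are $O(\sqrt{h_2})$. They are also bounded, so the discriminant of $P_2$ is $O(\sqrt{h_2})$. The three-term recurrence gives $P_2=(x-u)(x-v)-h_1/h_0$ with real $u,v$, so the discriminant is at least $4h_1/h_0$. Thus $h_0^2h_2\gtrsim h_1^2\gtrsim1$ and $D_3^2/h_2=h_0^2h_1^2h_2\gtrsim1$, which is \eqref{eq:key}. Under \eqref{eq:tight} we get $h_0\gtrsim\eta^{-1/2}$, and (S3) gives the second claim.

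\emph{The case $m\ge3$. Step 1: normalization.} Let $x_1,\dots,x_n\in[-1,1]$ and $w_1,\dots,w_n>0$ be the nodes and weights of the Gauss quadrature of $\nu$, which is exact up to degree $2n-1$. Put $Q_k=\prod_{l\ne k}(x-x_l)$. Let $\rho\in(0,1]$ be the $m$th largest of the $|x_k|$, and define
\[
\xi_k=\frac{x_k}\rho,\qquad\theta_k=\max\{1,|\xi_k|\}\le\frac1\rho,\qquad\Theta=\prod_k\theta_k,\qquad d_{kl}=\frac{|\xi_k-\xi_l|}{\theta_k\theta_l}\le2 .
\]
Define $a_k>0$ by
\begin{equation}\label{eq:ak}
\Big(\int Q_k^2d\nu\Big)^{1/2}=\sqrt{w_k}\,|Q_k(x_k)|=a_k\rho^{m-1}\Theta/\theta_k .
\end{equation}
The Vandermonde product is $V=\prod_{k<l}|x_k-x_l|=\rho^{n(m-1)}\Theta^{n-1}\prod_{k<l}d_{kl}$. Since $D_n=V^2\prod_kw_k$ and $\prod_k|Q_k(x_k)|=V^2$, we obtain
\begin{equation}\label{eq:Dn}
\sqrt{D_n}=\frac{\prod_ka_k}{\prod_{k<l}d_{kl}} .
\end{equation}

\emph{Step 2: bounds on $a_k$.} Let $\xi^k$ and $\xi^{kl}$ denote the list $\xi$ with the indicated entries removed. Control, applied to the coefficients of $x^{m-1}$ and $x^{m-2}$ in $Q_k$, gives
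\begin{equation}\label{eq:coef}
|e_{m-1}(\xi^k)|+\rho\,|e_m(\xi^k)|\lesssim a_k\Theta/\theta_k .
\end{equation}
At least $m$ of the $|\xi_k|$ are $\ge1$, and at most $m-1$ are $>1$. So Lemma~\ref{lem:gap} applies to $\xi^k$ with $j=m-1$, and $a_k\gtrsim\rho$.

Next put $E=e_{m-1}(\xi^{kl})$ and $E'=e_{m-2}(\xi^{kl})$. By \eqref{eq:coef},
\[
|E+\xi_lE'|\lesssim a_k\Theta/\theta_k,\qquad|E+\xi_kE'|\lesssim a_l\Theta/\theta_l .
\]
Solving for $E$ and $E'$ gives $|\xi_k-\xi_l|(|E|+|E'|)\lesssim\Theta\max\{a_k,a_l\}$. Lemma~\ref{lem:gap} with $j=m-2$ gives $|E|+|E'|\gtrsim\Theta/(\theta_k\theta_l)$. Hence $\max\{a_k,a_l\}\gtrsim d_{kl}$.

\emph{Step 3: proof of \eqref{eq:key}.} Label the nodes so that $a_1$ is the smallest $a_k$ and $\theta_2$ is the largest of $\theta_2,\dots,\theta_n$. Then $a_l\gtrsim d_{1l}$ for $l\ge2$. With $\Gamma=\prod_{2\le k<l}d_{kl}\lesssim1$, equation \eqref{eq:Dn} gives
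\begin{equation}\label{eq:chain}
\sqrt{D_n}\gtrsim a_1/\Gamma\gtrsim\rho/\Gamma .
\end{equation}
For $l\ge3$ we have $d_{2l}\le2/\theta_l$, so $\prod_{l\ge3}\theta_l\lesssim1/\Gamma$ and $\Theta/\theta_1\lesssim1/(\rho\Gamma)$. Since $Q_1$ is monic of degree $n-1$,
\begin{equation}\label{eq:final}
\sqrt{h_{n-1}}\le a_1\rho^{m-1}\frac{\Theta}{\theta_1}\lesssim\frac{a_1}{\Gamma}\rho^{m-2}\lesssim\sqrt{D_n}\,\rho^{m-2}\lesssim\Gamma^{m-2}D_n^{(m-1)/2} .
\end{equation}
As $\sigma=m-1$, this proves \eqref{eq:key}.

\emph{Step 4: the tight case.} Under \eqref{eq:tight}, and since $m\ge3$, \eqref{eq:final} forces $\Gamma\asymp1$ and $\rho^2\asymp D_n\asymp\eta^{1/\sigma}$. So $\theta_l\asymp1$ and $d_{kl}\asymp1$ for distinct $k,l\ge3$. Thus the $q=2m-3$ nodes $x_3,\dots,x_n$ are at mutual distances $\asymp\rho$. For $l\ge3$,
\[
|Q_l(x_l)|=\rho^{n-1}\prod_{k\ne l}\theta_k\theta_ld_{kl}\lesssim\rho^{n-1}\Theta\,d_{1l},
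\]
so \eqref{eq:ak} and $a_l\gtrsim d_{1l}$ give $w_l\gtrsim\rho^{-2(m-1)}$. A monic polynomial of degree $j<q$ has divided difference $1$ at any $j+1$ of these nodes, so its modulus is $\gtrsim\rho^j$ at one of them. Hence $h_j\gtrsim\rho^{2(j-m+1)}\asymp\eta^{(j-m+1)/\sigma}$, and (S3) gives the second claim.
\end{proof}

\section{Proofs of the Theorems}

From now on, constants may depend on $Y$ and its decomposition, except in Theorem~\ref{thm:unif}. Given \eqref{eq:conf} with $r\le N$, put $z_k=e^{i2\pi f_k}$ and $g=\prod_k(z-z_k)^{m_k}$. The map $\Lambda(P)=p^TY$ on $\Pi_N$ vanishes on the multiples of $g$. So it defines a map on $\bC[z]/(g)$, and
\begin{equation}\label{eq:dom}
(YY^H)[P]=\|\Lambda(P)\|_2^2\le\|Y\|_{\rm F}^2\,|P|_g^2 .
\end{equation}
The next lemma is a converse, based on the idea of spatial smoothing \cite{SWK}.

\begin{lem}\label{lem:smooth}
If $T\in\cT_N$ and $NT\succeq YY^H$, then the leading block of $T$ of order $N'=N-r+\ell$ controls $g$.
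\end{lem}

\begin{proof}
Let $V_j=\{P\in\bC[z]/(g):\Lambda(P)=\Lambda(zP)=\dots=\Lambda(z^jP)=0\}$. Then $\dim V_0=r-\ell$. If $V_{j+1}=V_j$, then $V_j$ is an ideal. A nonzero ideal contains some $g/(z-z_k)$, on which $\Lambda$ is a nonzero multiple of $s_{k,m_k-1}$. So the spaces $V_j$ decrease strictly until they vanish, and $V_{r-\ell}=\{0\}$. For $P\in\Pi_{N'}$ it follows that
\[
|P|_g^2\lesssim\sum_{j=0}^{r-\ell}\|\Lambda(z^jP)\|_2^2\lesssim\sum_{j=0}^{r-\ell}T[z^jP]\lesssim T[P],
\]
where the last step uses the Toeplitz structure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By the Tarski--Seidenberg theorem, $G_\eps(Y)$ is a semialgebraic function of $\eps$. A positive semialgebraic function is asymptotic at $0^+$, and at $+\infty$, to a constant times a rational power \cite{BCR}. Lemma~\ref{lem:red} therefore gives a rational $\kappa$ for which $F_\eps(Y)-\kappa\Le$ is bounded near $0$. This function is definable in the real exponential field, which is o-minimal \cite{Wi}. It is thus monotone near $0$ \cite{vdD}, and it converges.

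Using a fixed $T$ of rank $\az{Y}$ in \eqref{eq:M} gives $\kappa\le\az{Y}$. Lemma~\ref{lem:upper} and \eqref{eq:dom} give $\kappa\le c(r)$ for $r=r(Y)$.

For $\kappa\ge r$, it suffices to bound $\lambda_r(T)$ away from zero over all $T\in\cT_N$ with $T\succeq YY^H$. Suppose that $\lambda_r(T)\to0$ along a sequence. By interlacing, the smallest eigenvalue of the leading block of order $r$ tends to zero. Its Pisarenko decomposition gives node polynomials $\Phi$ of degree less than $r$ with $T[z^j\Phi]=T[\Phi]\to0$ whenever $z^j\Phi\in\Pi_N$. A subsequence converges to a monic $\Phi_*$ with zeros on the unit circle, and $\Lambda$ vanishes on all its multiples in $\Pi_N$. By Hermite interpolation, $Y$ has a confluent decomposition of order less than $r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} Apply Lemma~\ref{lem:upper} to each $(z-z_k)^{m_k}$ and add the resulting matrices. By (S1), (S2) and \eqref{eq:dom}, $G_\eps(Y)\lesssim\eps^{-C}$. So $\kappa(Y)\le C$, and Lemma~\ref{lem:red} gives
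\begin{equation}\label{eq:budget}
\det(I+T_\eps/\eps)\lesssim\eps^{-C}.
\end{equation}

\emph{Lower bound.} Let $T'=\eta I+T_{N'}(\mu)$ be the Pisarenko decomposition of the leading block of order $N'$ of $T_\eps+\eps I$. Then $\eta\ge\eps$, and $T'$ controls $g$ by Lemmas~\ref{lem:red} and~\ref{lem:smooth}.

Fix $d_0>0$ such that $3(N+1)d_0$ is smaller than $1$ and than all distances between the $z_k$. As $\mu$ has fewer than $N$ atoms, there is a $j\in\{1,\dots,N\}$ such that no atom has its distance to $\{z_1,\dots,z_J\}$ in $[jd_0,(j+1)d_0)$. Let $\mu_k$ be the part of $\mu$ within $jd_0$ of $z_k$, and let $\mu_0$ be the rest. The supports of these parts are at mutual distances at least $d_0$. Put $n_k=2m_k-1$. By (S1), reduction modulo their node polynomials is an isomorphism that is bounded in both directions. With (S5) and interlacing, this gives
\begin{equation}\label{eq:split}
\lambda_j(T_\eps+\eps I)\ge\lambda_j(T_{N'}(\mu))\gtrsim\lambda_j\Big(\bigoplus_{k=1}^JT_{n_k}(\mu_k)\Big)\qquad\text{for all }j .
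\end{equation}

By Lemma~\ref{lem:ext}, $R_k=\eta I+T_{n_k}(\mu_k)$ controls $(z-z_k)^{m_k}$. Apply (S4) with $z_0=z_k$. The atoms of $\mu_k$ move into $[-1,1]$, and $\eta I$ becomes comparable to $H_{n_k}(\eta\mathbf 1_{[-1,1]}dx)$. So $R_k$ becomes comparable to a matrix to which Lemma~\ref{lem:local} applies. Hence
\[
Z_k:=\det(I+T_{n_k}(\mu_k)/\eta)\asymp\det(I+R_k/\eta)\gtrsim\eta^{-c(m_k)} .
\]
Using \eqref{eq:split}, we conclude that
\begin{equation}\label{eq:global}
\det(I+T_\eps/\eps)\ge\det(T'/\eps)\gtrsim\Big(\frac\eta\eps\Big)^{N'}\prod_kZ_k\gtrsim\Big(\frac\eta\eps\Big)^{N'}\max\{1,\eta^{-C}\} .
\end{equation}
With $C'=\min\{N',C\}$, the right side is at least $(\eta/\eps)^{C'}\eta^{-C'}=\eps^{-C'}$. This proves part~1.

\emph{Eigenvalues.} If $C<N'$, then \eqref{eq:budget} and \eqref{eq:global} force $\eta\asymp\eps$ and $Z_k\asymp\eta^{-c(m_k)}$ for every $k$. By Lemma~\ref{lem:local}, the leading eigenvalues of $R_k$ are $\gtrsim\eps^\alpha$, $\alpha\in\cE(m_k)$. Every such $\alpha$ is less than $1$, so subtracting $\eta I$ or $\eps I$ does not affect these bounds for small $\eps$. Thus \eqref{eq:split} gives $\lambda_j(T_\eps)\gtrsim\eps^{\alpha_j}$ for $j\le d$. Since $\sum_j(1-\alpha_j)=C$, \eqref{eq:budget} shows that each of these bounds is tight and that the remaining eigenvalues are $O(\eps)$.

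\emph{Sharpness.} Let $U$ be the span of the $r$ vectors $a^{(j)}(f_k)$, $j<m_k$. Let $U'$ be the span of $N'$ sinusoids with other distinct frequencies. Confluent Vandermonde matrices have full rank, so $\dim(U\cap U')=r+N'-N=\ell$. If any $a^{(m_k-1)}(f_k)$ is removed from the generators of $U$, the dimension drops to $\ell-1$. So any $Y$ with column space $U\cap U'$ has the prescribed multiplicities, and $\kappa(Y)\le\az{Y}\le N'$. Part~1 now gives $\kappa(Y)=\min\{N',C\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
For part~1, take a decomposition into $K$ sinusoids, so that $r=C=K\le N'$. By Lemma~\ref{lem:smooth}, $T_\eps[P]\gtrsim\|P\|^2$ on $\Pi_K$, so $\lambda_K(T_\eps)\gtrsim1$. By \eqref{eq:budget}, the $K$ largest eigenvalues are $\asymp1$ and the others are $O(\eps)$.

A cluster point $T_0$ therefore has rank $K$, and $NT_0\succeq YY^H$. Write $T_0=\sum_{k=1}^Kp_ka(f_k)a(f_k)^H$. Then $Y=\sum_ka(f_k)s_k$, and every $s_k$ is nonzero by minimality of $K$. By lower semicontinuity, the lower limit of $F_\eps(Y)-K\Le$ along the corresponding sequence is at least
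\begin{equation}\label{eq:second}
\ln\det(A^HA)+\sum_k\Big(\ln p_k+\frac{\|s_k\|_2^2}{p_k}\Big).
\end{equation}
Conversely, any decomposition of order $K$ with any positive weights gives a fixed test matrix in \eqref{eq:M}. So its value of \eqref{eq:second} bounds the upper limit. Hence $T_0$ minimizes \eqref{eq:second}, which gives $p_k=\|s_k\|_2^2$ and \eqref{eq:beta}.

For part~2, put $r=N+\ell-K$, so that $\ell+1\le r\le K-1$ and $N'=K$. Take the multiplicities $2,1,\dots,1$ with sum $r$, for which $C=r+\frac12<N'$. Let $Y$ be given by part~3 of Theorem~\ref{thm:exact}. That theorem gives the stated $\kappa(Y)$ and $\lambda_1(T_\eps)$, and $\az{Y}\le K$.

Suppose that $Y$ were a sum of fewer than $K$ sinusoids. A measure $\mu$ with large masses at their frequencies would satisfy $T_N(\mu)\succeq YY^H$. By Lemma~\ref{lem:smooth}, its node polynomial would be divisible by $g$. This is impossible, since $g$ has a double zero.
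\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
The upper bound follows from \eqref{eq:dom} and Lemmas~\ref{lem:red} and~\ref{lem:upper}, whose constants depend only on $N$.

For the lower bound we may take $L=1$, since zero columns do not change $F_\eps$. Let $y_0$ be the positive multiple of $a^{(K-1)}(0)$ with norm $\frac12$. Here $N'=N-K+1\ge2K-1\ge c(K)$, so \eqref{eq:global} and Lemma~\ref{lem:red} give $G_\eps(y_0)\gtrsim\eps^{-c(K)}$ for all $\eps\le1$. A finite difference of $a(f)$ with small step gives a $y$ with $\az{y}\le K$ and $\|y-y_0\|_2\le\frac12\sqrt\eps$. If $T\succeq yy^H$, then $2T+2\eps I\succeq y_0y_0^H$. Hence $G_\eps(y)\ge3^{-N}G_\eps(y_0)$, and Lemma~\ref{lem:red} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
A fixed test matrix of rank $K$ gives $\cM^\eps_\gamma(Y)-N\ln\eps\le K\Le+O(1)$. For those $t\ge1$ for which the set is nonempty, define
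\[
\chi(t)=\min\{\lambda_K(S):S\in\cT_N,\ S\succeq YY^H,\ \tr S\le t\}.
\]
Every such $S$ has rank at least $K$, by the Vandermonde decomposition. So $\chi$ is positive, by compactness. It is also nonincreasing and semialgebraic, so $\chi(t)\gtrsim t^{-\alpha}$ for some $\alpha\ge0$.

Let $T$ be an optimizer and $t=1+\tr T+\tr(Y^HT^{-1}Y)$. Then $tT\succeq YY^H$ and $\tr(tT)\le t^2$, so $\lambda_K(T)\gtrsim t^{-2\alpha-1}$. Consequently,
\[
\cM^\eps_\gamma(Y)-N\ln\eps\ge K\Le-K(2\alpha+1)\ln t+\min\{\gamma,1\}\,t-O(1).
\]
Comparison with the upper bound shows that $t=O(1)$. Hence $T$ is bounded, $\lambda_K(T)\gtrsim1$, and the remaining eigenvalues are $O(\eps)$. The cluster points are found as in the proof of Theorem~\ref{thm:range}, with $\gamma N\sum_kp_k$ added to \eqref{eq:second}.
\end{proof}

\end{document}
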